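\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\pend}{\hspace*{\fill} $\Box$\medskip}
\newcommand{\pf}{\noindent(Proof) }
\newcommand{\PP}{{\rm P}_*}
\newcommand{\E}{\mathbb{E}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\journal{}

\begin{document}
\begin{frontmatter}

\title{The diameter of a bisubmodular polyhedron is polylogarithmic in the number of its extreme points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $V$ be the set of extreme points of a bisubmodular polyhedron.
We prove that, whatever the dimension, the diameter of the polyhedron is $\mathcal{O}(\log^2|V|/\log\log|V|)$ and its monotone diameter is $\mathcal{O}(\log^2|V|)$.
Both bounds are tight, already for base polyhedra.
More generally, we determine the largest diameter and the largest monotone diameter, up to constant factors, as functions of the dimension and of $|V|$.
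These quantities govern how shallow a reverse search tree can be.
\end{abstract}

\begin{keyword}
Bisubmodular polyhedra \sep generalized permutohedra \sep diameter \sep monotone diameter \sep reverse search
\end{keyword}

\end{frontmatter}

\section{Introduction}

\noindent
{\bf Motivation}:
Matsui, Naitoh and Zhan \cite{mnz} list the vertex set $V$ of a bisubmodular polyhedron in $\mathbb{R}^n$ by reverse search \cite{af}.
Since $|V|$ can be as small as $1$ and as large as $2^nn!$, they measure the running time against $|V|$.
The depth of their search tree, however, is measured against $n^2$, the diameter in the case $|V|=2^nn!$.
We ask for the output-sensitive version of this second estimate:
\emph{how far apart can two vertices of a bisubmodular polyhedron be, if it has only $|V|$ vertices?}

A polygon has diameter $\lfloor |V|/2\rfloor$, so no good bound holds for general polytopes.
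For bisubmodular polyhedra, one may guess that the worst case is given by the strict bisubmodular functions.
Their polyhedra have diameter $n^2=\Theta((\log|V|/\log\log|V|)^2)$.
We show that this guess is too small by a factor of order exactly $\log\log|V|$, and by two such factors for monotone paths.
\medskip

\noindent
{\bf Related work}. Two lines of research are closest to ours.
\begin{itemize}
\item[-] The tight bound in terms of the dimension is $n^2$, both for the diameter and for the monotone diameter of a bisubmodular polyhedron; see Zhan \cite{zhan05} and Matsui, Sukegawa and Zhan \cite{msz}.
Polymatroids were treated earlier by Topkis \cite{topkis}.
Blanchard, De Loera and Louveaux \cite{bdl} bound the monotone diameter of any polytope by its number of edge directions.
Both $n$ and the number of edge directions can be at least $|V|$, as a simplex shows, so these results give no polylogarithmic bound.
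\item[-] Cardinal and Steiner \cite{cs} prove that computing distances on base polyhedra is NP-hard.
Black \cite{black} separates the worst-case diameter from the worst-case monotone diameter for lattice polytopes in a box.
\end{itemize}
For matroids, basis exchange shows that two bases at distance $k$ force $2^k$ bases.
For general base polyhedra, we know of no earlier polylogarithmic bound.
\medskip

\noindent
{\bf The main contribution}:
All logarithms are to base $2$, and all implied constants are absolute.

\begin{theorem}\label{th:main}
Let $n\ge2$, $2\le L\le\log(2^nn!)$ and $\mu=\min\{n,L\}$.
Among the bisubmodular polyhedra in $\mathbb{R}^n$ with at most $2^L$ vertices,
\begin{itemize}
\item[{\rm(a)}] the largest diameter is $\Theta(\mu L/\log L)$;
\item[{\rm(b)}] the largest monotone diameter is $\Theta(\mu^2)$.
\end{itemize}
Both lower bounds are attained by base polyhedra.
\end{theorem}

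The bound in (a) is always $\mathcal{O}(n^2)$, and it is $o(n^2)$ whenever $|V|=n^{o(n)}$.
Thus a diameter of order $n^2$ requires $n^{\Omega(n)}$ vertices, whereas $4^n$ vertices suffice for a monotone diameter of that order.
\medskip

\noindent
{\bf Possible applications}:
By (b), every generic linear objective admits an improving search tree of depth $\mathcal{O}(\log^2|V|)$.
A monotone path of this length can be computed in polynomial time without knowing $|V|$ (Theorem \ref{th:mono}).
We also show that two vertices differ in only $\mathcal{O}(\log|V|)$ coordinates (Proposition \ref{pr:supp}).
Hence an enumeration algorithm can report each vertex by that many changes to the previous one, in whatever order it visits them.
\medskip

\noindent
{\bf Outline}:
Section \ref{sec:def} describes vertices and edges by signed orderings.
Section \ref{sec:main} proves Theorem \ref{th:main}, and Section \ref{sec:end} contains concluding remarks.
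A counting lemma is proved in the Appendix.

\section{Definitions and preliminaries}\label{sec:def}

\subsection{Bisubmodular polyhedra and their extreme points}

Let $N=\{1,\dots,n\}$.
A \emph{signed element} is $s=i$ or $s=-i$ with $i\in N$, and $i$ is its \emph{index}.
A \emph{signed subset} is a set of signed elements with distinct indices; it corresponds to a pair $(X,Y)$ of disjoint subsets of $N$.
The signed subsets form the family $3^N$.
For $A,B\in3^N$, put $A\sqcap B=A\cap B$, and obtain $A\sqcup B$ from $A\cup B$ by deleting all opposite pairs $\{i,-i\}$.
We write $A+s$ for $A\cup\{s\}$.

A function $f:3^N\to\mathbb{R}$ with $f(\emptyset)=0$ is \emph{bisubmodular} if
\begin{equation}\label{eq:bi}
f(A)+f(B)\ge f(A\sqcup B)+f(A\sqcap B)\qquad(A,B\in3^N).
\end{equation}
For $x\in\mathbb{R}^N$, put $x(-i)=-x(i)$ and $x(A)=\sum_{s\in A}x(s)$.
Let $\chi_i$ be the $i$th unit vector, and $\chi_{-i}=-\chi_i$.
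The \emph{bisubmodular polyhedron} of $f$ is
\[
\PP(f)=\{x\in\mathbb{R}^N\mid x(A)\le f(A)\text{ for all }A\in3^N\}.
\]
The base polyhedron of a submodular function $g$ is the special case $f(X,Y)=g(X)+g(N\setminus Y)-g(N)$; see \cite{f}.
Renumbering or reflecting coordinates preserves bisubmodularity.

\emph{Throughout, $V$ is the vertex set of $\PP(f)$, and $L\ge2$ is any real number with $|V|\le2^L$.}

Write $f(s\mid A)=f(A+s)-f(A)$ when $\pm s\notin A$.
Applying (\ref{eq:bi}) to $A+s$ and $B$ gives
\begin{equation}\label{eq:dr}
f(s\mid A)\ge f(s\mid B)\qquad(A\subseteq B,\ \pm s\notin B).
\end{equation}

An \emph{ordering} is a sequence $\pi=(\pi_1,\dots,\pi_n)$ of signed elements with distinct indices.
A \emph{segment} is a run of consecutive entries, and a \emph{rearrangement} changes the order of entries but not their signs.
Put $\pi_{<p}=\{\pi_1,\dots,\pi_{p-1}\}$, and define $v_\pi\in\mathbb{R}^N$ by
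\[
v_\pi(\pi_p)=f(\pi_p\mid\pi_{<p})\qquad(p=1,\dots,n).
\]

\begin{theorem}[Extreme point theorem \cite{bc,ck}]\label{th:ext}
The vertices of $\PP(f)$ are exactly the vectors $v_\pi$, where $\pi$ ranges over all orderings.
\end{theorem}

Every prefix $A$ of $\pi$ is \emph{tight} at $v_\pi$, that is, $v_\pi(A)=f(A)$.
Hence $v_\pi$ maximizes every linear objective $w$ with $w(\pi_1)\ge\dots\ge w(\pi_n)\ge0$.

\begin{lemma}\label{le:agg}
Let $C,B_1,\dots,B_k$ be signed subsets with disjoint index sets, where the $B_j$ are nonempty, and put $B_{-j}=-B_j$. Then
\[
f'(A)=f\Big(C\cup\bigcup_{s\in A}B_s\Big)-f(C)
\]
is bisubmodular on $\{1,\dots,k\}$, and $\PP(f')$ has at most $|V|$ vertices.
\end{lemma}

\pf
The map $A\mapsto C\cup\bigcup_{s\in A}B_s$ preserves $\sqcup$ and $\sqcap$, so $f'$ is bisubmodular.
Given an ordering $\sigma$ for $f'$, let $\pi$ list $C,B_{\sigma_1},\dots,B_{\sigma_k}$ and then the unused indices.
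The vertex of $\PP(f')$ defined by $\sigma$ is $(v_\pi(B_1),\dots,v_\pi(B_k))$, which is a function of $v_\pi$.
\pend

\subsection{Moves and the adjacency of extreme points}

We use two kinds of \emph{moves} from an ordering $\pi$ to an ordering $\pi'$.
The \emph{swap at $p$} exchanges $s=\pi_p$ and $t=\pi_{p+1}$. With $A=\pi_{<p}$, we have
\begin{equation}\label{eq:swap}
\begin{gathered}
v_{\pi'}=v_\pi+\delta(\chi_t-\chi_s),\\
\delta=f(t\mid A)-f(t\mid A+s)=f(s\mid A)-f(s\mid A+t).
\end{gathered}
\end{equation}
The \emph{flip} replaces $s=\pi_n$ by $-s$. With $A=\pi_{<n}$, we have
\begin{equation}\label{eq:flip}
v_{\pi'}=v_\pi-\delta\chi_s,\qquad \delta=f(s\mid A)+f(-s\mid A).
\end{equation}
In both cases $\delta\ge0$ by (\ref{eq:bi}).
The move is \emph{strict} if $\delta>0$.

The orderings $\pi$ and $\pi'$ share $n-1$ nonempty prefix sets.
The corresponding equations define a face of dimension at most one that contains $v_\pi$ and $v_{\pi'}$.
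Thus a strict move follows an edge, and any other move stays at the same vertex.
(A full description of adjacency is given by Ando and Fujishige \cite{ando}.)

A \emph{walk} is a sequence of moves, and its \emph{cost} is the number of strict ones.
The cost of a walk from $\pi$ to $\rho$ bounds the distance between $v_\pi$ and $v_\rho$ in the graph of $\PP(f)$.

\subsection{Diameters and search trees}

The \emph{diameter} of a polytope is that of its graph.
A linear objective $w$ is \emph{generic} if it is constant on no edge, and a path is \emph{monotone} if $w$ increases along it.
The \emph{monotone diameter} is the maximum, over all generic $w$ and all vertices $x$, of the length of a shortest monotone path from $x$ to the maximizer of $w$.

Reverse search traverses a rooted spanning tree of the graph.
The least possible depth of such a tree lies between half the diameter and the diameter.
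If each vertex must have a parent with larger objective value, then the least possible depth for the worst objective is the monotone diameter.

\section{Tight bounds on the two diameters}\label{sec:main}

\subsection{Two extreme points differ in few coordinates}

Our first lemma is a shattering argument.

\begin{lemma}\label{le:shatter}
Let $\pi,\rho$ be orderings, and let $I$ be the set of signed elements $s$ that occur in both and satisfy $v_\rho(s)>v_\pi(s)$.
Then $|I|\le L$.

Moreover, if $\rho$ arises from $\pi$ by rearranging one segment, then the rearrangements of this segment alone give at least $2^{|I|}$ vertices.
\end{lemma}

\pf
For $T\subseteq I$, remove the elements of $T$ from $\pi$ and put them at the front, in the order they have in $\rho$.
Let $z_T$ be the resulting vertex.
The predecessors of $s\in T$ are among its predecessors in $\rho$, so $z_T(s)\ge v_\rho(s)$ by (\ref{eq:dr}).
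The predecessors of $s\in I\setminus T$ include its predecessors in $\pi$, so $z_T(s)\le v_\pi(s)<v_\rho(s)$.
Hence $z_T$ determines $T$, and $2^{|I|}\le|V|$.

In the second statement, $I$ lies in the segment. Put $T$ at the front of the segment and argue in the same way.
\pend

The next lemma adapts the halving argument known for witness sets of binary vectors \cite{klrs}.

\begin{lemma}\label{le:prefix}
There are a vertex $z^*$ and a sequence $\alpha$ of at most $L$ signed elements with distinct indices such that $v_\pi=z^*$ for every ordering $\pi$ beginning with $\alpha$.
\end{lemma}

\pf
Let $V(\alpha)$ be the set of vertices given by the orderings that begin with $\alpha$, and let $A$ be the set of entries of $\alpha$.
All $z\in V(\alpha)$ agree on $A$ and satisfy $z(A)=f(A)$. Therefore
\[
-f(-i\mid A)\le z(i)\le f(i\mid A)\qquad(\pm i\notin A).
\]
If $|V(\alpha)|\ge2$, the two bounds differ for some $i$.
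The vertices in $V(\alpha,i)$ attain the upper bound, and those in $V(\alpha,-i)$ attain the lower one.
So these subsets of $V(\alpha)$ are disjoint, and one of them has size at most $|V(\alpha)|/2$.
Starting from the empty sequence, we reach $|V(\alpha)|=1$ in at most $L$ steps.
\pend

\begin{proposition}\label{pr:supp}
Two vertices of $\PP(f)$ differ in at most $6L$ coordinates.
\end{proposition}

\pf
Given $\pi$, let $\rho$ consist of $\alpha$ followed by the entries of $\pi$ with the remaining indices.
Then $v_\rho=z^*$.
By Lemma \ref{le:shatter}, applied in both directions, $v_\pi$ and $z^*$ differ in at most $2L$ of the remaining coordinates.
Thus every vertex differs from $z^*$ in at most $3L$ coordinates.
\pend

\subsection{The monotone diameter}

Let $w$ be generic.
After reflecting and renumbering, we have $w(1)\ge\dots\ge w(n)\ge0$, and the ordering $(1,\dots,n)$ gives the maximizer.
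We reach this ordering by a version of quicksort.
\medskip

\noindent\rule{\linewidth}{0.4pt}\\
{\sf Algorithm 1: A short monotone path}\\[-2mm]
\rule{\linewidth}{0.4pt}\\
{\bf Input:} An ordering $\pi$.\\
{\bf Output:} A walk from $\pi$ to $(1,\dots,n)$.\smallskip\\
{\bf Signs:} While there is a negative entry, swap the last such entry to the end and flip it.\smallskip\\
{\bf Order:} Call Sort$(N)$.\smallskip\\
{\bf Procedure} Sort$(J)$, for an interval $J=\{a,\dots,b\}$:
If $|J|\le1$, return.
Choose a \emph{pivot} $c\in J$, and put $J_1=\{a,\dots,c-1\}$ and $J_2=\{c+1,\dots,b\}$.\par
(i) While an element of $J_1$ directly follows one of $J\setminus J_1$, swap them.\par
(ii) While $c$ directly follows an element of $J_2$, swap them.\par
(iii) Call Sort$(J_1)$ and Sort$(J_2)$.\\[-2mm]
\rule{\linewidth}{0.4pt}

\begin{theorem}\label{th:mono}
For any pivots, {\sf Algorithm 1} traces a monotone path of length at most $n^2$.
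For the best pivots the length is at most $25L^2$, and these can be found with $\mathcal{O}(n^5)$ operations and evaluations of $f$.
\end{theorem}

\pf
By (\ref{eq:swap}) and (\ref{eq:flip}), the moves in Signs have directions $\chi_i+\chi_j$ and $\chi_i$.
The moves in Order have directions $\chi_i-\chi_j$ with $i<j$.
None of these $n^2$ directions is used twice, and none decreases $w$.
Since $w$ is generic, the first statement follows.

No coordinate decreases during Signs.
Hence its strict moves involve only coordinates in which its first and last vertices differ.
By Proposition \ref{pr:supp}, the cost of Signs is at most $6L(6L+1)/2\le21L^2$.

When Sort$(J)$ is called, $J$ forms a segment preceded by $1,\dots,a-1$.
Rearranging this segment changes only the coordinates in $J$, and these depend only on the order of $J$.
Let $2^{\omega(J)}$ be the number of vertices obtained in this way, with $\omega(\emptyset)=0$.
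Then $\omega(N)\le L$.
Disjoint subintervals $J',J''$ of $J$ can be rearranged independently, so
\begin{equation}\label{eq:super}
\omega(J')+\omega(J'')\le\omega(J).
\end{equation}

\noindent
{\bf Claim:} \emph{For suitable pivots, {\rm Sort}$(J)$ costs at most $4\omega(J)^2$.}
\smallskip

We use induction on $|J|$ and write $\omega=\omega(J)$.
If $\omega=0$, no swap inside $J$ is strict.
Otherwise $\omega\ge1$, and we take the least $c$ with $\omega(\{a,\dots,c\})>\omega/2$.
Then $\omega(J_1)\le\omega/2$ by minimality, and $\omega(J_2)\le\omega/2$ by (\ref{eq:super}).

During (i), the coordinates in $J_1$ never decrease and the others never increase.
By the second part of Lemma \ref{le:shatter}, at most $\omega$ coordinates of each kind change.
A strict swap involves one of each kind, and no pair is swapped twice.
So (i) costs at most $\omega^2$.
Likewise (ii) costs at most $\omega$.
The total cost is at most $\omega^2+\omega+2\cdot4(\omega/2)^2\le4\omega^2$, which proves the Claim and the bound $25L^2$.
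\smallskip

Finally, when Sort$(J)$ is called, the elements of $J$ still have the relative order that they had at the end of Signs.
Thus the cost of (i) and (ii) depends only on $(J,c)$, and it can be computed in $\mathcal{O}(n^2)$ steps.
Dynamic programming over the $\mathcal{O}(n^3)$ pairs $(J,c)$ finds the best pivots.
\pend

\noindent
{\bf Example 1:}
For $X\subseteq\{1,\dots,k\}$, let $g(X)$ be the number of intervals of $\{1,\dots,k\}$ that meet $X$.
The base polyhedron of $g$ is Loday's associahedron.
It is a simple polytope of dimension $k-1$ with $\frac1{k+1}\binom{2k}{k}\le4^k$ vertices \cite{loday,post}.

Put $a=\lfloor k/2\rfloor$, $\sigma=(1,\dots,a)$ and $\tau=(k,k-1,\dots,a+1)$, and let $\pi$ be any shuffle of $\sigma$ and $\tau$.
(Such orderings are among the singletons studied in \cite{hlt}.)
The complement of each prefix $A$ of $\pi$ is an interval.
In (\ref{eq:swap}), $\delta$ counts the intervals that contain $s$ and $t$ and avoid $A$, so $\delta>0$.
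Hence all $k-1$ swaps at $\pi$ are strict.
As the polytope is simple, they give all the edges at $v_\pi$.

Let $w$ decrease strictly along the concatenation $(\tau,\sigma)$.
An improving edge at a shuffle moves an entry of $\tau$ ahead of an entry of $\sigma$, and so leads to another shuffle.
Therefore every monotone path from $v_{(\sigma,\tau)}$ to the maximizer has length $a(k-a)=\lfloor k^2/4\rfloor$.

\subsection{The diameter}

To save a factor $\log L$, we must avoid orderings like those of Example 1, at which every swap is strict.
We show that such orderings become rare after a little randomization.

Let $M\subseteq N$.
An \emph{$M$-swap} is a swap in which at least one of the two entries has its index in $M$.
Let $\kappa(\pi)$ be the number of strict $M$-swaps available at $\pi$.
The \emph{group} of a partition of $M$ consists of the permutations of $N$ that preserve every class and fix $N\setminus M$ pointwise.
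Such a permutation $\gamma$ acts on orderings entry by entry, with $\gamma(-i)=-\gamma(i)$.

\begin{lemma}\label{le:count}
Let $\gamma$ be uniformly distributed in the group of a partition of $M$ into at most $r$ classes, and let $\lambda>1$ satisfy $r\lambda\le4n$.
Then, for every ordering $\sigma$,
\[
\E\,\kappa(\gamma\sigma)\le\frac{2(L+8n)}{\log\lambda}.
\]
\end{lemma}

\pf See the Appendix.
\pend

We now join two orderings through random intermediate ones, in the spirit of the routing scheme of Valiant and Brebner \cite{vb}.

\begin{lemma}\label{le:route}
Let $n\ge2$, and let $\pi,\rho$ be orderings that become equal when the entries with index in $M$ are deleted.
Then there is a walk from $\pi$ to $\rho$ of cost $\mathcal{O}(n(n+L)/\log n)$.
It uses only $M$-swaps and flips of indices whose signs in $\pi$ and $\rho$ differ.
\end{lemma}

\pf
Reflect so that all entries of $\pi$ are positive.
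Let $M^-$ be the set of indices that are negative in $\rho$, and put $M^+=M\setminus M^-$.
Let $\Gamma$ be the group of the partition $\{M^+,M^-\}$.
We consider only walks of the kind stated in the lemma, and $\Gamma$ maps such walks to such walks.
Let $d(\sigma,\tau)$ be the least cost of a walk from $\sigma$ to $\tau$.
It is symmetric and satisfies the triangle inequality. So, for uniform $\gamma\in\Gamma$,
\begin{equation}\label{eq:tri}
d(\pi,\rho)\le\E\,d(\pi,\gamma\pi)+\E\,d(\gamma\pi,\gamma\rho)+\E\,d(\rho,\gamma\rho).
\end{equation}

A \emph{round} is a set of $M$-swaps at disjoint pairs of positions.
By (\ref{eq:swap}), these swaps do not affect one another's strictness, so a round that starts at $\sigma$ costs at most $\kappa(\sigma)$.
Suppose that a fixed walk from $\sigma$ to $\tau$ consists of $R$ rounds and $F$ flips.
Let $\gamma$ and $\lambda$ be as in Lemma \ref{le:count}, for a partition refining $\{M^+,M^-\}$.
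Applying $\gamma$ to the whole walk gives
\begin{equation}\label{eq:rounds}
\E\,d(\gamma\sigma,\gamma\tau)\le F+\frac{2R(L+8n)}{\log\lambda}.
\end{equation}

We use odd--even transposition sort \cite[Section 5.3.4]{knuth}.
It carries out any rearrangement of $b$ entries in $b$ steps, each consisting of disjoint adjacent swaps, and it swaps two entries only if their relative order has to change.
If the rearrangement keeps the order of the entries outside $M$, these steps are rounds.
\smallskip

\noindent
{\bf Claim 1:} \emph{For uniform $\gamma\in\Gamma$, $\E\,d(\gamma\pi,\gamma\rho)=\mathcal{O}(n(n+L)/\log n)$.}
\smallskip

Let $k=|M^-|$.
Starting from $\pi$, bring $M^-$ to the last $k$ positions in $n$ rounds.
Then, for $j=1,\dots,k$, flip the last entry and swap it forward past the $k-j$ entries of $M^-$ that are not yet flipped.
These passes can overlap: the $j$th flipped entry starts in round $2j-1$ and advances one position per round.
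So they take at most $2k$ rounds.
Another $n$ rounds lead to $\rho$.
Now (\ref{eq:rounds}), with $R\le4n$, $F\le n$, $r=2$ and $\lambda=n$, proves Claim 1.
\smallskip

\noindent
{\bf Claim 2:} \emph{For uniform $\gamma\in\Gamma$ and $\sigma\in\{\pi,\rho\}$, $\E\,d(\sigma,\gamma\sigma)=\mathcal{O}(n(n+L)/\log n)$.}
\smallskip

Let $H=\lceil\log n\rceil$.
For $0\le h\le H$, cut $\sigma$ into segments of length $2^h$, the last of which may be shorter.
Intersect their index sets with $M^+$ and with $M^-$.
This partitions $M$ into at most $r_h=2\lceil n/2^h\rceil$ classes.
The groups of these partitions satisfy $\Gamma_0\subseteq\dots\subseteq\Gamma_H=\Gamma$.
Put $e_h=\E\,d(\sigma,\gamma\sigma)$ for uniform $\gamma\in\Gamma_h$.

The signs in $\sigma$ are constant on each class.
So for $\eta\in\Gamma_{h+1}$, the ordering $\eta\sigma$ arises by rearranging each segment of level $h+1$, with the entries outside $M$ left in place.
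It can be reached from $\sigma$ in $2^{h+1}$ rounds.
In particular $e_1\le n$.

Let $1\le h<H$, and choose $\gamma\in\Gamma_h$ and $\eta\in\Gamma_{h+1}$ uniformly and independently.
Then $\gamma\eta$ is uniform in $\Gamma_{h+1}$.
Since $2^h<n$, we have $r_h2^h\le4n$.
Applying (\ref{eq:rounds}) with $\lambda=2^h$ for each fixed $\eta$, we obtain
\[
e_{h+1}\le e_h+\E\,d(\gamma\sigma,\gamma\eta\sigma)\le e_h+\frac{2^{h+2}(L+8n)}{h}.
\]
Since $\sum_{1\le h<H}2^h/h=\mathcal{O}(n/\log n)$, Claim 2 follows.
\smallskip

The two claims and (\ref{eq:tri}) prove the lemma.
\pend

It remains to remove the dependence on $n$ when $n$ is much larger than $L$.

\begin{lemma}\label{le:reduce}
Let $|M|\le L$, and let $\rho$ be a rearrangement of $\pi$ that keeps the order of the entries with index outside $M$.
Then there is a walk from $\pi$ to $\rho$ of cost $\mathcal{O}(L^2/\log L)$.
\end{lemma}

\pf
Reflect so that all entries are positive, and let $\beta$ be the common order of $N\setminus M$.
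Call $\beta_j$ \emph{sensitive} if
\[
f(\beta_j\mid\beta_{<j})>f(\beta_j\mid\beta_{<j}\cup M).
\]
Apply Lemma \ref{le:shatter} to two orderings that put $M$ before and after $\beta$, respectively.
It shows that at most $L$ elements are sensitive.
By (\ref{eq:dr}), an insensitive element has the same coordinate in all rearrangements of $\pi$ that contain $\beta$ as a subsequence.
In these orderings, its swaps with elements of $M$ are therefore never strict.

Cut $\beta$ after each sensitive element.
This gives at most $L+1$ nonempty blocks, in each of which only the last element can be sensitive.
An element of $M$ that interrupts a block can be moved in front of the block at no cost, provided that such elements are treated from left to right.
So we may assume that every block is a segment of both $\pi$ and $\rho$.

Apply Lemma \ref{le:agg}, with $C=\emptyset$, to the blocks and the singletons of $M$.
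We get a function $f'$ on $n'\le2L+1$ elements, with at most $2^L$ vertices, and $\pi,\rho$ become orderings for $f'$.
If $n'=1$, they coincide.
Otherwise Lemma \ref{le:route} joins them by $M$-swaps alone, at cost
\[
\mathcal{O}(n'(n'+L)/\log n')=\mathcal{O}(L^2/\log L).
\]

We expand this walk into a walk for $f$.
A swap of two elements of $M$ keeps its value of $\delta$.
A swap of $i\in M$ with a block $B$, after a prefix set $A$, becomes $|B|$ swaps.
Their values of $\delta$ add up to $f(i\mid A)-f(i\mid A\cup B)$, which is the value for $f'$.
At most one of them is strict, since $B$ has at most one sensitive element.
Hence the expanded walk has the same cost.
\pend

\begin{theorem}\label{th:diam}
For $n\ge2$, the diameter of $\PP(f)$ is $\mathcal{O}(n(n+L)/\log n)$. It is also $\mathcal{O}(L^2/\log L)$.
\end{theorem}

\pf
The first bound is Lemma \ref{le:route} with $M=N$.

For the second, take $\alpha$ and $z^*$ from Lemma \ref{le:prefix}, and let $M$ be the index set of $\alpha$.
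Split an arbitrary ordering $\pi$ into the subsequence $\alpha'$ of entries with index in $M$ and the subsequence $\beta$ of the other entries.
We walk in three stages:
\[
\pi\ \longrightarrow\ (\beta,\alpha')\ \longrightarrow\ (\beta,\alpha)\ \longrightarrow\ (\alpha,\beta).
\]
By Lemma \ref{le:reduce}, the first and third stages cost $\mathcal{O}(L^2/\log L)$.

For the second stage, apply Lemma \ref{le:agg} to the singletons of $M$, with $C$ the set of entries of $\beta$.
The resulting function has $|M|\le L$ elements and at most $2^L$ vertices.
Lemma \ref{le:route} joins its orderings $\alpha'$ and $\alpha$ at cost $\mathcal{O}(L^2/\log L)$; if $|M|\le1$, at most one move is needed.
Prefixing $\beta$ gives a walk for $f$ of the same cost.

Since $v_{(\alpha,\beta)}=z^*$, every vertex is within distance $\mathcal{O}(L^2/\log L)$ of $z^*$.
\pend

\noindent
{\bf Example 2:}
For integers $a,q\ge1$, put $k=2a+q-1$ and
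\[
u=(\underbrace{0,\dots,0}_{a},1,2,\dots,q-1,\underbrace{q,\dots,q}_{a})\in\mathbb{R}^k.
\]
The convex hull of the permutations of $u$ is a base polyhedron, with $g(X)$ the sum of the $|X|$ largest entries of $u$.
It has $k!/(a!)^2\le4^ak^{q-1}$ vertices.

By the rearrangement inequality, each face is obtained by cutting $u$ into segments and permuting each segment over a prescribed set of coordinates.
A nonconstant segment of length $b$ contributes $b-1$ to the dimension.
So an edge exchanges two consecutive values, and its $\ell_1$-length is $2$.
The $\ell_1$-distance between $u$ and its reversal is at least $2aq$.
Hence the diameter is at least $aq$.
\medskip

\noindent(Proof of Theorem \ref{th:main})
The upper bound in (b) is Theorem \ref{th:mono}.
For (a), use the second bound of Theorem \ref{th:diam} if $L\le n$.
If $L>n$, use the first bound together with $\log L\le2\log n$.

For the lower bounds, a base polyhedron in $\mathbb{R}^k$ with $k\le n$ can be placed in $\mathbb{R}^n$ by appending zero coordinates.
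If $\mu<4$, then $L$ is bounded and a line segment suffices.
Let $\mu\ge4$.
Example 1 with $k=\lfloor\mu/2\rfloor$ proves (b).

For (a), take Example 2 with
\[
a=\lfloor\mu/4\rfloor,\qquad q=\min\{a,\lceil L/(2\log L)\rceil\}.
\]
Then $k\le3a\le\mu$, and $\log|V|\le2a+(q-1)\log L\le L$.
From $L\le n\log(2n)$ we get $L/\log L\le2\mu$.
Thus $q=\Omega(L/\log L)$, and the diameter is at least $aq=\Omega(\mu L/\log L)$.
\pend

\section{Concluding remarks}\label{sec:end}

With no restriction on the dimension, the worst-case diameter of a bisubmodular polyhedron has order $\log^2|V|/\log\log|V|$, and the worst-case monotone diameter has order $\log^2|V|$.
Two facts account for this.
\begin{itemize}
\item[-] One fixed vertex can be reached from every ordering by moving at most $\log|V|$ elements (Lemma \ref{le:prefix}). Within an orthant, these interact with at most $\log|V|$ others (Lemma \ref{le:reduce}).
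\item[-] A walk that is free to randomize meets few strict swaps (Lemma \ref{le:count}). A monotone walk may not have this freedom (Example 1).
\end{itemize}

Our bounds concern the best search trees, and we do not claim a faster enumeration algorithm.
The lexicographic local search function of \cite{mnz} does not attain them.
On the simplex with vertices $-\chi_1,\dots,-\chi_n$ it maps $-\chi_j$ to $-\chi_{j-1}$, so its tree has depth $|V|-1$.
{\sf Algorithm 1} finds a short path from each vertex, but these paths need not form a tree.
We leave open whether a local search function computable in polynomial time can always achieve depth $\mathcal{O}(\log^2|V|)$.

\appendix
\section{The proof of Lemma \ref{le:count}}

Let $\Omega$ be the orbit of $\sigma$ under the group.
Then $\gamma\sigma$ is uniform in $\Omega$, and $|\Omega|=\prod_K|K|!$, where $K$ runs over the classes.
Call $p$ an \emph{$M$-position} if the index of $\sigma_p$ lies in $M$.
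Throughout $\Omega$, each $M$-position has a fixed sign and a fixed class, and each other position has a fixed entry.

For $\pi\in\Omega$, define two sets of $M$-positions:
\begin{itemize}
\item[-] $p\in Q_1(\pi)$ if $p>1$ and the swap at $p-1$ is strict;
\item[-] $p\in Q_2(\pi)$ if $p<n$, the swap at $p$ is strict, and $p+1$ is not an $M$-position.
\end{itemize}
Then $\kappa(\pi)=|Q_1(\pi)|+|Q_2(\pi)|$.
Fix $j\in\{1,2\}$.
\smallskip

\noindent
{\bf Claim I:} \emph{An ordering $\pi\in\Omega$ is determined by the vertex $v_\pi$, the set of its entries, the set $Q=Q_j(\pi)$, and the entry at each position outside $Q$.}
\smallskip

Suppose that $\pi\ne\pi'$ share these data, and let $z=v_\pi=v_{\pi'}$.
Let $p$ be the first position where they differ, and put $s=\pi_p$.
Then $s=\pi'_{p'}$ for some $p'>p$.
The orderings differ at both $p$ and $p'$, so $p,p'\in Q$.

If $j=1$, the swap at $p'-1$ is strict in $\pi'$, and $\pi_{<p}\subseteq\pi'_{<p'-1}$.
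By (\ref{eq:dr}) and (\ref{eq:swap}),
\[
z(s)=f(s\mid\pi_{<p})\ge f(s\mid\pi'_{<p'-1})>f(s\mid\pi'_{<p'})=z(s).
\]
If $j=2$, the swap at $p$ is strict in $\pi$, and the entry $t=\pi_{p+1}$ is also $\pi'_{p+1}$.
Hence $p'\ge p+2$ and $\pi_{<p}+t\subseteq\pi'_{<p'}$, so
\[
z(s)=f(s\mid\pi_{<p})>f(s\mid\pi_{<p}+t)\ge f(s\mid\pi'_{<p'})=z(s).
\]
Both cases are contradictory, and Claim I follows.
\smallskip

Now fix a set $Q$ of $M$-positions, and let $q_K$ of them have class $K$.
The positions outside $Q$ can be filled in $\prod_K|K|!/q_K!$ ways.
There are at most $2^L$ vertices and at most $2^n$ possible sets of entries.
By Claim I and the inequality $\lambda^q/q!\le e^\lambda$, a uniform $\pi\in\Omega$ satisfies
\[
\Pr[Q_j(\pi)=Q]\le\frac{2^{L+n}}{\prod_Kq_K!}\le2^{L+n}e^{r\lambda}\lambda^{-|Q|}.
\]
Multiply by $\lambda^{|Q|}$ and sum over the at most $2^n$ sets $Q$.
Since $r\lambda\le4n$ and $e^4<2^6$, we get
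\[
\E\,\lambda^{|Q_j(\pi)|}\le2^{L+2n}e^{4n}\le2^{L+8n}.
\]
Jensen's inequality gives $\E\,|Q_j(\pi)|\le(L+8n)/\log\lambda$.
Adding the cases $j=1$ and $j=2$ proves the lemma.
\pend

\end{document}
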